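\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\intercal}}
\newcommand{\F}{{\rm F}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\title{A Short Proof of the Error Bounds for Randomized Spectral
Co-Clustering of Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral co-clustering of a large directed network can be accelerated by
random projection or by random sampling. Guo, Qiu, Zhang and Chang bounded the
approximation and misclustering errors of both methods under stochastic
co-block models. Their proofs rest on a sharp concentration theorem for sparse
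random graphs and on further random matrix estimates for the two sketches. We
prove their bounds from scratch. The concentration theorem, which is the hard
part, follows from one weighted Cauchy--Schwarz inequality and the fact that the
out-degrees of a graph add up to its number of edges. No net, count of walks,
symmetrization or Gaussian comparison is involved, and Markov's inequality gives
the tail bound. The projection is handled by the tail of a scalar Cauchy
variable, and sampling needs no additional estimate. The resulting statements
are slightly stronger than the original ones.
\end{abstract}

\section{Introduction}

Citations, hyperlinks and messages all have a direction, so a node of such a
network plays one role as a sender and another as a receiver.
\emph{Co-clustering} finds a partition of the nodes for each role. The spectral
approach applies $k$-means to the leading left and right singular vectors of the
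adjacency matrix $A\in\{0,1\}^{n\times n}$ \citep{rohe}.

For large $n$, the singular value decomposition (SVD) is the expensive step.
\citet{guo} therefore replace $A$ by a randomly projected matrix $A^{\rm rp}$
or a randomly sampled matrix $A^{\rm rs}$. They analyze both under the
\emph{stochastic co-block model} (ScBM) and its \emph{degree-corrected} version
(DC-ScBM), in which the edge probabilities form a low-rank matrix $P$. Suppose
that these probabilities are at most $\alpha_n$, where
$\alpha_n\ge c_0\log n/n$. Their main result is that
$\|A^{\rm rp}-P\|_2=O(\sqrt{n\alpha_n})$ with high probability, together with
the misclustering rates that follow and the counterparts for $A^{\rm rs}$.

Most of the difficulty lies in the estimate $\|A-P\|_2=O(\sqrt{n\alpha_n})$,
which they quote from \citet{lei}. The matrix Bernstein inequality misses it by
a factor $\sqrt{\log n}$, and the gain of \citet{guo} over earlier co-clustering
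rates comes from avoiding that factor. A simpler proof of their result must
therefore include a simpler proof of this estimate.

We prove all six theorems of \citet[Section 3]{guo} without quoting any result
of random matrix theory or perturbation theory. The simplifications are as
follows.
\begin{itemize}
\item We bound $\|A-P\|_2$ directly for Bernoulli entries. Multiplication by
$A-\E A$ acts on polynomials in the entries through a three-term formula, and
the same weighted Cauchy--Schwarz inequality bounds all three terms
(Lemma~\ref{lem:conc}). This is the main new step.
\item We bound the projection error by testing against a vector orthogonal to
the sketch (Lemma~\ref{lem:proj}). No oversampling is required, and a number of
power iterations of order $\log n$ suffices.
\item We treat the sampled network as a sparser block model. The sampling bound
becomes a special case of Lemma~\ref{lem:conc}, and one of its three original
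terms disappears.
\end{itemize}

\subsection{Related works}

The proof of \citet{lei} follows \citet{fks} and \citet{feige}. It discretizes
the sphere, separates light from heavy pairs of coordinates, and controls the
heavy pairs by a discrepancy estimate and a dyadic case analysis. A shorter
route goes through \citet{bvh}, who compare trace moments with those of a small
Gaussian matrix.

Closest to our argument are several recent works that regard a random matrix as
a multiplication operator on polynomials of low degree. That viewpoint, and the
way it bounds trace moments, are theirs. \citet{heidary} splits such an operator
into raising, preserving and lowering parts in order to analyze sparse subspace
embeddings. \citet{fock} treat Gaussian matrices through commutation relations.
\citet{meller}, extending an argument that he credits to \citet{fang}, treats
independent entries with regularly growing moments. He separates the steps that
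enter a new vertex, and bounds the remaining blocks by a net and a comparison of
moments of polynomials. Sparse Bernoulli variables are not Gaussian, and their
moments are not uniformly regular. To apply the last two results to a sparse
network, one would first symmetrize, condition on the graph and bound its
largest degree. Our weighted inequality replaces both these reductions and the
subsequent operator analysis; see Table~\ref{tab}. It uses the standard biased
Fourier basis \citep{odonnell}.

\begin{table}[ht]
\centering\footnotesize
\caption{Routes to the bound $\|A-\E A\|_2=O(\sqrt{n\alpha_n})$ for
$n\alpha_n\ge c_0\log n$.}\label{tab}
\def\arraystretch{1.4}
\begin{tabular}{p{3.5cm}p{4.3cm}p{6.8cm}}
\hline
Route & Preliminary reductions & Main estimate\\
\hline
\citet{lei} & Net, degree bound &
Light and heavy pairs, discrepancy, dyadic cases\\
\citet{bvh} & Symmetrization, comparison with Gaussian entries &
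Walks grouped by shape, norm bound for a smaller Gaussian matrix\\
\citet{fock} & Symmetrization, comparison with Gaussian entries, degree bound &
Hermite basis, commutation relations, operator inequalities\\
\citet{meller} & Symmetrization, degree bound &
Polynomial basis, blocks indexed by vertex sets, nets, moment comparison\\
Lemma~\ref{lem:conc} & None &
Fourier basis, weighted Cauchy--Schwarz\\
\hline
\end{tabular}
\end{table}

For the projection, \citet{guo} quote the deviation bounds of \citet{hmt}, which
rely on estimates for Gaussian matrices and their pseudoinverses. We keep the
splitting into leading and trailing singular directions and the Jensen step of
\citet{hmt}. It is well known that logarithmically many power iterations absorb
a polynomial loss \citep{hmt,woodruff,boutsidis}, and this is why a crude scalar
estimate is enough here. \citet{zhangtang} obtain finer results on the
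randomized SVD, taking a bound on the noise as an input. The passage from matrix
error to misclustering error is standard \citep{wedin,lei}, and we include its
proof for completeness.

Section~\ref{sec:alg} recalls the algorithms and Section~\ref{sec:theory} states
the results. Section~\ref{sec:disc} compares them with the original statements,
and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Randomized spectral co-clustering}\label{sec:alg}

\subsection{A brief review of the spectral method}

Let there be $K^y$ row clusters and $K^z\ge K^y$ column clusters, and write
$K=K^y$. Given a matrix $\hat A$, spectral co-clustering (SCC) computes its $K$
leading left and right singular vectors $U,V\in\R^{n\times K}$. It then applies
$k$-means to the rows of $U$ with $K^y$ centers, and to the rows of $V$ with
$K^z$ centers. The spherical variant (SsCC) first scales every non-zero row to
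unit length. We denote this scaling by a prime, so SsCC clusters $U'$ and $V'$.
As in the analysis of \citet{guo}, the singular vectors of $\hat A$ are exact
and $k$-means returns a global minimizer.

\subsection{Random projection (RP-SCC and RP-SsCC)}

Fix integers $q,r,s\ge0$ with $K+\max(r,s)\le n$. Let
$\Omega\in\R^{n\times(K+r)}$ and $\Gamma\in\R^{n\times(K+s)}$ have i.i.d.\
standard Gaussian entries, independent of $A$. Let $Q$ and $T$ be the
orthonormal factors in the QR decompositions of $(AA\T)^qA\Omega$ and
$(A\T A)^qA\T\Gamma$. The projection methods run SCC or SsCC on
\[
A^{\rm rp}=QQ\T A\,TT\T .
\]

\subsection{Random sampling (RS-SCC and RS-SsCC)}

Fix $0<p\le1$, and let $G_{ij}$ be i.i.d.\ ${\rm Bernoulli}(p)$, independent of
$A$. The sampling methods run SCC or SsCC on the matrix with entries
$A^{\rm rs}_{ij}=G_{ij}A_{ij}/p$.

\section{Theoretical analysis}\label{sec:theory}

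\subsection{Preliminaries}

Throughout, $n\ge2$ and $\epsilon>0$ is arbitrary. We write $\|\cdot\|_2$ for
the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, and
$M_{i*}$ for the $i$th row of $M$. The singular values of $M\in\R^{n\times n}$
are $\sigma_1(M)\ge\dots\ge\sigma_n(M)$, and $\sigma_{n+1}(M)=0$. If $P$ has
rank $K$, then
\begin{equation}\label{eq:rank}
\sigma_{K+1}(M)\le\|M-P\|_2 ,
\end{equation}
since for $K<n$ the span of the $K+1$ leading right singular vectors of $M$
contains a unit vector of $\ker P$. The next two lemmas contain all the
probability in the paper.

\begin{lemma}\label{lem:conc}
Let $P\in[0,1]^{n\times n}$ have entries at most $\alpha$. Let $A$ have zero
diagonal and independent entries $A_{ij}\sim{\rm Bernoulli}(P_{ij})$, $i\ne j$.
With probability at least $1-n^{-\epsilon}$,
\[
\|A-P\|_2\le4\sqrt{n\alpha}+7\sqrt{(3+\epsilon)\log n}.
\]
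\end{lemma}

\begin{lemma}\label{lem:proj}
Fix $M\in\R^{n\times n}$ and integers $1\le K\le n$ and $q\ge0$. Let $\Omega$ be
a standard Gaussian matrix with $n$ rows and at least $K$ columns. Let $Q$ have
orthonormal columns whose span contains the range of $(MM\T)^qM\Omega$. With
probability at least $1-n^{-\epsilon}$,
\[
\|(I-QQ\T)M\|_2\le n^{(3+\epsilon)/(2q+1)}\,\sigma_{K+1}(M).
\]
\end{lemma}

Node $i$ belongs to row cluster $g_i^y$ and to column cluster $g_i^z$. The
clusters have sizes $n_k^y\ge1$ and $n_k^z\ge1$, and the corresponding
membership matrices are $Y\in\{0,1\}^{n\times K^y}$ and
$Z\in\{0,1\}^{n\times K^z}$. The \emph{misclustering rate} of an estimated
partition is the fraction of nodes with a wrong label, minimized over
permutations of the labels.

\subsection{Stochastic co-block model}

\begin{definition}[ScBM, \citealp{rohe}]
Let $B\in[0,1]^{K^y\times K^z}$ and $P=YBZ\T$. The matrix $A$ has zero diagonal
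and independent entries $A_{ij}\sim{\rm Bernoulli}(P_{ij})$, $i\ne j$.
\end{definition}

Like \citet{guo}, we assume ${\rm rank}(B)=K$, and we write
$\gamma_n=\sigma_K(P)$. Put $\Delta_y=\diag(\sqrt{n_k^y})$ and
$\Delta_z=\diag(\sqrt{n_k^z})$. Let $L\bar\Sigma R\T$ be a compact SVD of
$\Delta_yB\Delta_z$, and define
\[
\tau=\min_{k\ne l}\sqrt{\frac1{n_k^y}+\frac1{n_l^y}},\qquad
\delta=\min_{k\ne l}\Big\|\frac{R_{k*}}{\sqrt{n_k^z}}
-\frac{R_{l*}}{\sqrt{n_l^z}}\Big\|_2 .
\]
Statements about column clusters presuppose $\delta>0$. A side with only one
cluster has no misclustered nodes and may be ignored.

\begin{lemma}\label{lem:pop}
The matrix $P$ has a compact SVD $\bar U\bar\Sigma\bar V\T$ in which the rows of
$\bar U$ agree within row clusters and are at least $\tau$ apart across them.
The rows of $\bar V$ agree within column clusters and are at least $\delta$
apart across them.
\end{lemma}

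The clusters can thus be read off from $P$, and it remains to see how far the
two sketches are from $P$.

\subsubsection{Performance of RP-SCC in ScBMs}

\begin{theorem}\label{thm:rp}
Suppose that, for some constants $c_0,c_1>0$,
\begin{equation}\label{H}
\max_{k,l}B_{kl}\le\alpha_n,\qquad \alpha_n\ge c_0\log n/n,\qquad
q\ge c_1\log n. \tag{H}
\end{equation}
Then, with probability at least $1-3n^{-\epsilon}$,
\[
\|A^{\rm rp}-P\|_2\le c_2\sqrt{n\alpha_n},\qquad
c_2=\big(1+2e^{(3+\epsilon)/(2c_1)}\big)\big(4+7\sqrt{(3+\epsilon)/c_0}\big).
\]
\end{theorem}

The projection therefore costs only a constant factor. This carries over to the
clusters.

\begin{theorem}\label{thm:rpmis}
Assume \eqref{H} and put $c_3=1/(512c_2^2)$. With probability at least
$1-3n^{-\epsilon}$, the following hold for RP-SCC.

(1) If $Kn\alpha_n/(n_k^y\tau^2\gamma_n^2)\le c_3$ for all $k$, the row
misclustering rate is at most $c_3^{-1}K\alpha_n/(\tau^2\gamma_n^2)$.

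(2) If $Kn\alpha_n/(n_k^z\delta^2\gamma_n^2)\le c_3$ for all $k$, the column
misclustering rate is at most $c_3^{-1}K\alpha_n/(\delta^2\gamma_n^2)$.
\end{theorem}

The conditions in (1) and (2) say that the permitted number of errors does not
exceed the size of the smallest cluster.

\subsubsection{Performance of RS-SCC in ScBMs}

\begin{theorem}\label{thm:rs}
Suppose $\max_{k,l}B_{kl}\le\alpha_n$, and put $c_4=4+7\sqrt{3+\epsilon}$. With
probability at least $1-n^{-\epsilon}$,
\[
\|A^{\rm rs}-P\|_2\le c_4\Phi,\qquad
\Phi=\max\Big\{\sqrt{\frac{n\alpha_n}{p}},\ \frac{\sqrt{\log n}}{p}\Big\}.
\]
On the same event, statements (1) and (2) of Theorem~\ref{thm:rpmis} hold for
RS-SCC, with $\alpha_n$ replaced by $\Phi^2/n$ and $c_3$ by $c_5=1/(512c_4^2)$.
\end{theorem}

No lower bound on $\alpha_n$ is needed here.

\subsection{Degree-corrected stochastic co-block model}

\begin{definition}[DC-ScBM, \citealp{rohe}]
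Let $\theta^y,\theta^z\in(0,1]^n$. The matrix $A$ is generated as in the ScBM,
but with $P=\diag(\theta^y)YBZ\T\diag(\theta^z)$.
\end{definition}

Again ${\rm rank}(B)=K$ and $\gamma_n=\sigma_K(P)$. Let $\Psi^y$ be the diagonal
matrix of the column norms of $\diag(\theta^y)Y$, and put
$\tilde\theta_i^y=\theta_i^y/\Psi^y_{kk}$ for $k=g_i^y$. Define $\Psi^z$ and
$\tilde\theta^z$ in the same way. Let $H\bar\Sigma J\T$ be a compact SVD of
$\tilde B=\Psi^yB\Psi^z$, and set
\[
\kappa^y=\max_i(\tilde\theta_i^y)^{-2},\qquad
\kappa^z=\max_i\|\tilde\theta_i^zJ_{g_i^z*}\|_2^{-2},\qquad
\eta=\max_{k\ne l}\cos(J_{k*},J_{l*}).
\]
Since $J=\tilde B\T H\bar\Sigma^{-1}$, these are the quantities used by
\citet{guo}. Statements about column clusters presuppose $\kappa^z<\infty$ and
$\eta<1$.

\begin{theorem}\label{thm:dc}
The bounds on $\|A^{\rm rp}-P\|_2$ and $\|A^{\rm rs}-P\|_2$ in
Theorems~\ref{thm:rp} and~\ref{thm:rs} hold in the DC-ScBM, under the same
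hypotheses and with the same probabilities. When the first bound holds, RP-SsCC
satisfies the following.

(1) If $\kappa^yKn\alpha_n/(n_k^y\gamma_n^2)\le c_3$ for all $k$, the row
misclustering rate is at most $c_3^{-1}\kappa^yK\alpha_n/\gamma_n^2$.

(2) If $\kappa^zKn\alpha_n/((1-\eta)n_k^z\gamma_n^2)\le c_3$ for all $k$, the
column misclustering rate is at most
$c_3^{-1}\kappa^zK\alpha_n/((1-\eta)\gamma_n^2)$.

\noindent When the second bound holds, RS-SsCC satisfies (1) and (2) with
$\alpha_n$ replaced by $\Phi^2/n$ and $c_3$ by $c_5$.
\end{theorem}

The factors $\kappa^y$ and $\kappa^z$ measure how much the scaling of short rows
can magnify an error.

\section{Discussions}\label{sec:disc}

\paragraph{On the strength of the statements.}
In this paragraph, equation and condition labels are those of \citet{guo}.
Their bound (3.1) assumes $r,s\ge4$ and $q=cn^{a}$ for constants $a,c>0$, and
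fails with probability at most $6r^{-r}+6s^{-s}+3n^{-\epsilon}$. As
$n^a\ge a\log n$, their conditions (C2) and (C3) imply our hypothesis \eqref{H}.
Thus Theorem~\ref{thm:rp} gives (3.1), without the first two terms of the
failure probability. Theorem~\ref{thm:rpmis} gives (3.2)--(3.5). Their sampling
rate is the maximum of our $\Phi$ and a third term, and their failure
probability is larger than ours, so Theorem~\ref{thm:rs} gives (3.6)--(3.10).
Theorem~\ref{thm:dc} gives (3.11)--(3.18). We read the constant in (C4) and its
analogues as their proofs require: it is a sufficiently small number, determined
by the constant in the approximation bound.

\paragraph{On why the proof is short.}
The proof of Lemma~\ref{lem:conc} meets the sum $\sum_{i=1}^n(1+d_i)$, where
$d_1,\dots,d_n$ are the out-degrees of a set of at most $\ell\asymp\log n$
edges. Bounding each $d_i$ by $\ell$ would give the Bernstein rate
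$\sqrt{n\alpha\log n}$. But the degrees add up to at most $\ell$, so the sum is
at most $n+\ell$, and the logarithm becomes an additive term.

\paragraph{On the scope of the argument.}
That step uses a common upper bound on the edge probabilities, which is exactly
what the co-clustering theorems assume. The results of \citet{bvh},
\citet{fock} and \citet{meller} cover general variance patterns, and we do not
reprove them. Nor do we treat the two auxiliary results in
\citet[Section 4]{guo}, on exact recovery with two blocks and on rank-deficient
models.

\section{Conclusion}\label{sec:concl}

We have derived the approximation and misclustering bounds for randomized
spectral co-clustering, in both co-block models, from two elementary lemmas. The
first gives the sharp order of concentration for a sparse directed network by
the Cauchy--Schwarz inequality, and it also covers random sampling. The second
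reduces the error of the random projection to a scalar tail probability.

\appendix

\section{Proofs of the probabilistic lemmas}

\subsection{Proof of Lemma \ref{lem:conc}}

We may assume $\alpha\le1$. Put $X=A-\E A$ and
\[
\ell=\lceil(1+\epsilon)\log n\rceil,\qquad
\rho=2\sqrt{\alpha(n+\ell)}+\sqrt\ell .
\]

First, we describe multiplication by $X$. Call an ordered pair $e=ij$ an
\emph{edge} if $i\ne j$ and $0<P_e<1$. All other entries of $X$ vanish. For an
edge $e$ let $\beta_e=\sqrt{P_e(1-P_e)}\le\sqrt\alpha$, and for a set $S$ of
edges let $\chi_S=\prod_{e\in S}X_e/\beta_e$. By independence, the $\chi_S$ are
orthonormal. Checking the two values of $A_e$ shows that
$X_e^2=\beta_e^2+(1-2P_e)X_e$. Hence
\begin{equation}\label{eq:mult}
X_e\chi_S=
\begin{cases}
\beta_e\chi_{S\cup e}, & e\notin S,\\
\beta_e\chi_{S\setminus e}+(1-2P_e)\chi_S, & e\in S.
\end{cases}
\end{equation}
Say that a random vector $f\in\R^n$ has \emph{degree at most $t$} if
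$f_j=\sum_Sf_j(S)\chi_S$ for all $j$, with real coefficients $f_j(S)$ that
vanish for $|S|>t$. Write $\|f\|^2=\E\|f\|_2^2=\sum_{S,j}f_j(S)^2$. By
\eqref{eq:mult}, multiplication by $X$ or $X\T$ raises the degree by at most
one. Also by \eqref{eq:mult}, for $f$ and $h$ of degree at most $\ell$,
\begin{equation}\label{eq:three}
\E\,h\T Xf=\sum_S\sum_{ij\in S}\Big[\beta_{ij}h_i(S)f_j(S\setminus ij)
+\beta_{ij}h_i(S\setminus ij)f_j(S)+(1-2P_{ij})h_i(S)f_j(S)\Big].
\end{equation}

Next, we bound the three terms. Let $d_i(S)=|\{j:ij\in S\}|$ be the out-degree
of $i$ in $S$. Then $\sum_S\sum_{ij\in S}h_i(S)^2/d_i(S)\le\|h\|^2$. So, for any
real numbers $a_{ij}(S)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_S\sum_{ij\in S}|h_i(S)\,a_{ij}(S)|
\le\|h\|\Big(\sum_S\sum_{ij\in S}d_i(S)\,a_{ij}(S)^2\Big)^{1/2}.
\end{equation}
We use this with $a_{ij}(S)=f_j(S\setminus ij)$ and with $a_{ij}(S)=f_j(S)$.
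Substitute $S_0=S\setminus ij$ in the first case. Since the out-degrees of a set
of edges add up to its size,
\begin{align*}
\sum_S\sum_{ij\in S}d_i(S)f_j(S\setminus ij)^2
&\le\sum_{S_0,j}f_j(S_0)^2\sum_{i=1}^n\big(1+d_i(S_0)\big)\le(n+\ell)\|f\|^2,\\
\sum_S\sum_{ij\in S}d_i(S)f_j(S)^2
&\le\sum_{S,j}f_j(S)^2\sum_{i=1}^nd_i(S)\le\ell\,\|f\|^2 .
\end{align*}
Thus the first term of \eqref{eq:three} contributes at most
$\sqrt{\alpha(n+\ell)}\,\|h\|\|f\|$, and the third at most
$\sqrt\ell\,\|h\|\|f\|$. The second term is the first with $f$ and $h$
exchanged and all edges reversed. Therefore
\begin{equation}\label{eq:key}
|\E\,h\T Xf|\le\rho\,\|h\|\,\|f\| .
\end{equation}

Finally, we iterate. Let $f^0$ be the $j$th coordinate vector, and put
$f^1=Xf^0$, $f^2=X\T f^1$, $f^3=Xf^2$, and so on up to $f^\ell$. All of these
have degree at most $\ell$. Depending on the parity of $t$, the number
$\|f^{t+1}\|^2$ equals $\E(f^{t+1})\T Xf^t$ or $\E(f^t)\T Xf^{t+1}$. So
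\eqref{eq:key} gives $\|f^{t+1}\|\le\rho\|f^t\|$, and
$\E[(X\T X)^\ell]_{jj}=\|f^\ell\|^2\le\rho^{2\ell}$. Summing over $j$,
\[
\E\|X\|_2^{2\ell}\le\E\operatorname{tr}(X\T X)^\ell\le n\rho^{2\ell}.
\]
By Markov's inequality, $\|X\|_2\le2\rho\le4\sqrt{n\alpha}+6\sqrt\ell$ except
with probability at most $n4^{-\ell}\le n^{-\epsilon}$. The lemma follows,
because $\|P-\E A\|_2=\max_iP_{ii}\le\sqrt\ell$ and
$\ell\le(3+\epsilon)\log n$. \QEDA

\subsection{Proof of Lemma \ref{lem:proj}}

Discarding columns of $\Omega$ preserves the hypothesis, so assume that there
are exactly $K$. Let $M=\sum_{i=1}^n\sigma_iu_iv_i\T$ be a full SVD. The vectors
$w_i=\Omega\T v_i\in\R^K$ are independent and standard Gaussian. Almost surely
$w_1,\dots,w_K$ form a basis, and we write $w_j=\sum_{i\le K}C_{ij}w_i$ for
$j>K$.

Fix $i\le K<j$. Condition on the vectors $w_l$ with $l\le K$ and $l\ne i$, and
let $z$ be a unit vector orthogonal to them. Then $C_{ij}=z\T w_j/z\T w_i$ is a
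ratio of independent standard Gaussians. It is therefore standard Cauchy, and
$\mathbb P(|C_{ij}|>t)=\frac2\pi\arctan\frac1t\le\frac1t$. The matrix $C$ has
$K(n-K)\le n^2/4$ entries. By a union bound with $t=n^{2+\epsilon}$, we have
$\|C\|_\F\le n^{3+\epsilon}/2$ with probability at least $1-n^{-\epsilon}$.

On this event, take any unit vector $x$ with $Q\T x=0$. Put $m=2q+1$,
$x_i=u_i\T x$ and $y_i=\sigma_i^mx_i$. Then
\[
0=\Omega\T M\T(MM\T)^qx=\sum_{i=1}^ny_iw_i,
\qquad\text{that is,}\qquad y_{\le K}=-Cy_{>K}.
\]
Jensen's inequality with weights $x_i^2$ now gives
\[
\|M\T x\|_2^m=\Big(\sum_i\sigma_i^2x_i^2\Big)^{m/2}\le\|y\|_2
\le(1+\|C\|_\F)\|y_{>K}\|_2\le n^{3+\epsilon}\sigma_{K+1}^m .
\]
Take $m$th roots and the supremum over $x$. \QEDA

\section{Proofs for ScBMs}

\subsection{Proof of Lemma \ref{lem:pop}}

The matrices $Y\Delta_y^{-1}$ and $Z\Delta_z^{-1}$ have orthonormal columns, so
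we may take $\bar U=Y\Delta_y^{-1}L$ and $\bar V=Z\Delta_z^{-1}R$. Their rows on
the $k$th cluster are $L_{k*}/\sqrt{n_k^y}$ and $R_{k*}/\sqrt{n_k^z}$. The rows
of $L$ are orthonormal because $L$ is square, and the claims follow. \QEDA

\subsection{Proof of Theorem \ref{thm:rp}}

We have $A-A^{\rm rp}=(I-QQ\T)A+QQ\T A(I-TT\T)$. Condition on $A$ and apply
Lemma~\ref{lem:proj} to $A$ and to $A\T$. Together with \eqref{eq:rank}, this
shows that with probability at least $1-2n^{-\epsilon}$,
\[
\|A^{\rm rp}-P\|_2\le\big(1+2n^{(3+\epsilon)/(2q+1)}\big)\|A-P\|_2 .
\]
Now apply Lemma~\ref{lem:conc} and \eqref{H}. \QEDA

\subsection{Proof of Theorem \ref{thm:rpmis}}\label{sec:mis}

Let $\hat A=A^{\rm rp}$ and $D=c_2\sqrt{n\alpha_n}$, and work on the event
$\|\hat A-P\|_2\le D$. Take $O$ from Lemma~\ref{lem:sub} below. By
Lemma~\ref{lem:pop}, we may use Lemma~\ref{lem:kmeans} with
\[
W=U,\qquad \bar W=\bar UO,\qquad d=\tau,\qquad
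N=\frac{256KD^2}{\tau^2\gamma_n^2}
=\frac{Kn\alpha_n}{2c_3\tau^2\gamma_n^2}.
\]
Indeed, the condition in (1) gives $N<\min_kn_k^y$. The row misclustering rate
is thus at most $N/n$, which proves (1). For (2), use $V$, $\bar V$ and $\delta$
instead. \QEDA

\subsection{Proof of Theorem \ref{thm:rs}}

The matrix $pA^{\rm rs}$ has zero diagonal and independent
${\rm Bernoulli}(pP_{ij})$ entries elsewhere. (\citet{guo} use this observation
for their two-block result.) Apply Lemma~\ref{lem:conc} to $pA^{\rm rs}$, with
$pP$ and $p\alpha_n$ in place of $P$ and $\alpha$, and divide by $p$. This gives
the norm bound. The misclustering bounds follow from Section~\ref{sec:mis} with
$\hat A=A^{\rm rs}$ and $D=c_4\Phi$. \QEDA

\section{Proofs for DC-ScBMs}

\subsection{Proof of Theorem \ref{thm:dc}}

The proofs of the two norm bounds used only that $P$ has rank $K$ and entries
at most $\alpha_n$, and both facts remain true.

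The matrices $\diag(\theta^y)Y(\Psi^y)^{-1}$ and $\diag(\theta^z)Z(\Psi^z)^{-1}$
have orthonormal columns. Hence $P$ has a compact SVD with
$\bar U_{i*}=\tilde\theta_i^yH_{g_i^y*}$ and
$\bar V_{i*}=\tilde\theta_i^zJ_{g_i^z*}$. In particular,
$\|\bar V_{i*}\|_2^{-2}\le\kappa^z$, and the rows of $\bar V'$ agree within
column clusters and are at least $\sqrt{2(1-\eta)}$ apart across them.

For vectors $a$ and $b\ne0$, both $a'$ and $b'$ lie within
$\|a-b\|_2/\|b\|_2$ of $a/\|b\|_2$. Thus $\|a'-b'\|_2\le2\|a-b\|_2/\|b\|_2$. If
$\|\hat A-P\|_2\le D$, then Lemma~\ref{lem:sub} provides an orthogonal $O$ with
\[
\|V'-\bar V'O\|_\F^2\le4\kappa^z\|V-\bar VO\|_\F^2
\le32\kappa^zKD^2/\gamma_n^2 .
\]
Apply Lemma~\ref{lem:kmeans} with $W=V'$, $\bar W=\bar V'O$, $d^2=2(1-\eta)$ and
$N=256\kappa^zKD^2/((1-\eta)\gamma_n^2)$. As in Section~\ref{sec:mis}, the
choices $D=c_2\sqrt{n\alpha_n}$ and $D=c_4\Phi$ give (2) for the two methods.
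The rows of $H$ are orthonormal, so the same argument with $U$, $\kappa^y$ and
$0$ in place of $V$, $\kappa^z$ and $\eta$ gives (1). \QEDA

\section{Auxiliary lemmas}

The following deterministic facts are standard; compare \citet{wedin} and
\citet{lei}.

\begin{lemma}\label{lem:sub}
Let $P$ have rank $K$, compact SVD $\bar U\bar\Sigma\bar V\T$ and
$\sigma_K(P)=\gamma_n$. Suppose $\|\hat A-P\|_2\le D$, and let $U$ consist of
$K$ leading left singular vectors of $\hat A$. Then
$\|U-\bar UO\|_\F^2\le8KD^2/\gamma_n^2$ for some orthogonal $O$. The analogous
statement holds for the right singular vectors.
\end{lemma}

\noindent\emph{Proof.}
By \eqref{eq:rank}, $\|(I-UU\T)P\|_2\le\sigma_{K+1}(\hat A)+D\le2D$. Since
$\bar U=P\bar V\bar\Sigma^{-1}$, it follows that
$\|(I-UU\T)\bar U\|_\F^2\le4KD^2/\gamma_n^2$. Using the SVD of $U\T\bar U$,
choose $O$ so that $U\T\bar UO$ is symmetric with eigenvalues
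$\lambda_1,\dots,\lambda_K\in[0,1]$. Then
\[
\|U-\bar UO\|_\F^2=2\sum_k(1-\lambda_k)\le2\sum_k(1-\lambda_k^2)
=2\|(I-UU\T)\bar U\|_\F^2 .
\]
For the right singular vectors, transpose. \QEDA

\begin{lemma}\label{lem:kmeans}
Let the rows of $\bar W$ agree within each of $m$ clusters and be at least $d>0$
apart across clusters. Suppose that $16\|W-\bar W\|_\F^2/d^2\le N$ and that
every cluster has more than $N$ nodes. Then $k$-means with $m$ centers on the
rows of $W$ labels all but at most $N$ nodes correctly, up to a permutation.
\end{lemma}

\noindent\emph{Proof.}
Let $\tilde W_{i*}$ be the center assigned to node $i$. As $\bar W$ is a
feasible solution, $\|\tilde W-W\|_\F\le\|\bar W-W\|_\F$, and so
$\|\tilde W-\bar W\|_\F\le2\|W-\bar W\|_\F$. Call $i$ \emph{good} if
$\|\tilde W_{i*}-\bar W_{i*}\|_2<d/2$. At most $N$ nodes are not good. Two good
nodes with the same estimated label have rows of $\bar W$ less than $d$ apart,
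so they lie in the same cluster. On good nodes, the true label is therefore a
function of the estimated label. This function takes all $m$ values, since every
cluster contains a good node. There are only $m$ estimated labels, so it is a
permutation. \QEDA

\end{document}
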